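# MONOTONICITY PRESERVING GENERAL LINEAR METHODS WITH THE FEWEST STORED VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the highest order of a strong stability preserving general linear method that passes $k$ vectors from one step to the next. The stepsize is fixed, downwinding is not used, and order is taken for nonlinear problems, relative to a starting procedure. With one stage, the highest order is $k$ for explicit methods and $k+1$ for implicit methods. With any number of stages, it is $4k$ for explicit methods, and it is unbounded for implicit methods even when $k=1$. We also construct explicit one-stage methods of every order $p$ that pass at most $2p$ vectors and whose monotone timestep is within an absolute constant factor of the largest possible for explicit one-stage methods of that order. Explicit strong stability preserving linear multistep methods need a number of steps at least quadratic in $p$.

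## 1. Introduction

Consider an initial value problem, written in autonomous form,

$$u'=F(u),\qquad u(t_0)=u_0, \tag{1}$$

and suppose that some convex functional $\|\cdot\|$ does not increase under short forward Euler steps:

$$\|u+\Delta tF(u)\|\le\|u\|\qquad\text{for all }u\text{ and }0\le\Delta t\le\Delta t_{\rm FE}. \tag{2}$$

A strong stability preserving (SSP) method is built from convex combinations of such steps. For $\Delta t\le c\,\Delta t_{\rm FE}$, where $c$ is the SSP coefficient, no vector that it computes exceeds the largest input in $\|\cdot\|$.

High order SSP methods need memory. Runge–Kutta methods with $c>0$ have classical order at most four if explicit, and at most six if implicit [12]. Explicit SSP linear multistep methods exist for every order [13], but the optimal methods that Ketcheson [10] computed by linear programming use very many steps. Order 6 requires 10 steps, and order 15 requires 45.

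This has motivated the study of methods with both steps and stages. Explicit SSP two-step Runge–Kutta methods have order at most eight, and a method of that order was found numerically [11]. Numerical searches in other classes are reported in [1, 7, 9]. Special starting procedures do not remove the explicit Runge–Kutta barrier of four [6].

The methods in [10] carry previous solution values from step to step. A general linear method may carry other quantities instead. We ask how many vectors it must carry in order to be SSP and of order $p$. Table 1 gives the answer.

**Table 1.** Highest order of an SSP general linear method with $k\ge1$ values, in the sense of Section 2. Each finite entry is attained.

| | One stage | Any number of stages |
|---|---|---|
| Explicit | $k$ (Theorems 1, 2) | $4k$ (Theorems 3, 4) |
| Implicit | $k+1$ (Theorems 1, 2) | unbounded (Theorem 5) |

In particular, explicit SSP methods with one evaluation of $F$ per step reach Dahlquist's first barrier, which is imposed by zero-stability alone. The timestep need not be extremely small. With at most $p+m$ values, $0\le m\le p$, we obtain order $p$ and

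$$c\ge\kappa\,\frac{m+1}{p^2},$$

where $\kappa>0$ is an absolute constant. For $m=p$ this is optimal up to a constant factor, since every explicit one-stage method of order $p$ has $c\le3/(p+1)$.

The construction replaces the list of past values in a multistep method by a chain of running averages with graded rates. The closest earlier work is that of Hundsdorfer, Ruuth and Spiteri [8, 14]. They rewrite multistep methods having negative coefficients as recursions over the whole past, and so obtain boundedness, or monotonicity under suitable starting procedures. This gives $p$-step methods of order $p$ up to $p=6$. In probabilistic terms, our chains are discrete versions of Cox's phase-type distributions [3]. Phase-type distributions were recently used to bound the SSP coefficients of Runge–Kutta methods [5, 17].

Throughout, the stepsize is constant and downwind operators are not used. We count the vectors passed between steps, not the workspace used within a step.

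Section 2 gives the definitions. One-stage methods are treated in Section 3 and multistage methods in Section 4. Section 5 concludes.

## 2. General linear methods

**2.1. Order and SSP coefficient.** Following Spijker [15], we write a method with $s$ stages and $k$ values $w_1,\dots,w_k$ as

$$y_i=\sum_{l=1}^kS_{il}w_l+\Delta t\sum_{j=1}^sT_{ij}F(y_j)\quad(1\le i\le s+k),\qquad w_l^{\rm new}=y_{s+l}. \tag{3}$$

The rows of $S$ sum to one, and $T$ is made square by appending zero columns. The method is *explicit* if $T$ is strictly lower triangular. No such restriction is placed on implicit methods.

**Definition 1.** A number $r>0$ is *admissible* if $I+rT$ is invertible and the matrices $P=r(I+rT)^{-1}T$ and $Q=(I+rT)^{-1}S$ are nonnegative. The method is SSP if some $r$ is admissible. Its SSP coefficient $c$ is the supremum of the admissible $r$.

For admissible $r$, (3) reads

$$y=Qw+P\Big(y+\frac{\Delta t}{r}F(y)\Big), \tag{4}$$

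and each row is a convex combination. Hence (2) gives $\|y_i\|\le\max_l\|w_l\|$ for $\Delta t\le r\Delta t_{\rm FE}$.

We use the standard notion of order for general linear methods [2].

**Definition 2.** The method has *order* $p\ge1$ if there are truncated B-series $\varphi_l(u)=u+O(\Delta t)$ with the following property. For every smooth problem (1), the inputs $\varphi_l(u(t))$ produce the outputs $\varphi_l(u(t+\Delta t))+O(\Delta t^{p+1})$.

The maps $\varphi_l$ form the starting procedure. For $k=1$ this is the effective order of a Runge–Kutta method. In all our constructions, $\varphi_l(u(t))$ is a linear combination of the terms $\Delta t^iu^{(i)}(t)$.

**2.2. A reduction.** Let $V$ consist of the last $k$ rows of $S$, and let $B=(T_{s+l,j})$, a $k\times s$ matrix.

**Lemma 1.** *Suppose that a method has order $p$ and that $r$ is admissible. After deleting some stages and values, these properties still hold, $V$ is an irreducible stochastic matrix, and its stationary vector $\pi$ satisfies $\pi^TB>0$.*

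*Proof.* The matrix $P$ is substochastic and $I-P$ is invertible, so $P$ has spectral radius less than one. Thus $rT=\sum_{n\ge1}P^n$ and $S=\sum_{n\ge0}P^nQ$ are nonnegative. Moreover, if $T_{ij}>0$, then every entry that is positive in row $j$ of $S$ or $T$ is also positive in row $i$.

Choose a closed irreducible class of $V$, and let $\pi$ be the stationary vector supported on it. Put $b^T=\pi^TB$. Applying the method to $u'=1$ gives $\sum_jb_j=1$. Keep the values in this class and the stages with $b_j>0$. The retained output rows involve only retained values and stages. By the first paragraph, so do the retained stage rows. They therefore form a method with the stated properties. ∎

We write $\mathcal P_q$ for the real polynomials of degree at most $q$, and $\delta_x,\delta'_x$ for the functionals $v\mapsto v(x)$ and $v\mapsto v'(x)$.

## 3. One-stage methods

**3.1. Upper bounds.** The following bounds come from classical results and set the targets for the construction.

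**Theorem 1.** *A one-stage SSP method with $k$ values and order $p$ satisfies $p\le k+1$. If it is explicit, then $p\le k$ and $c\le3/(p+1)$.*

*Proof.* Let $r$ be admissible and apply Lemma 1. Write the stage as $y=d^Tw+\beta\Delta tF(y)$. Admissibility gives

$$N:=V-\frac{r}{1+r\beta}Bd^T\ge0 .$$

For $u'=\lambda u$ and $z=\lambda\Delta t$, a step multiplies $w$ by $M(z)=V+z(1-\beta z)^{-1}Bd^T$. By Definition 2 there is a polynomial vector $w(z)$, with $w(0)=(1,\dots,1)^T$, such that

$$M(z)w(z)=e^zw(z)+O(z^{p+1}). \tag{5}$$

Now $(1-\beta z)\det(\zeta I-M(z))=\rho(\zeta)-z\sigma(\zeta)$, where

$$\rho=\det(\zeta I-V),\qquad \sigma=\beta\rho+d^T\operatorname{adj}(\zeta I-V)B.$$

By (5), $(\rho,\sigma)$ is a linear $k$-step method of order $p$. It is zero-stable because $V$ is irreducible and stochastic. Dahlquist's theorem [4] states that $p\le k$ if it is explicit, and that $p\ge k+2$ requires all roots of $\rho$ to have modulus one.

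In the latter case $V$ is a cyclic permutation matrix. Then $N\ge0$ forces $Bd^T$ to have just one nonzero entry, located at a nonzero entry of $V$. It follows that $\rho=\zeta^k-1$ and that $\sigma-\beta\rho$ is constant. This is a one-step method in $\zeta^k$, so its order is at most two, a contradiction. Hence $p\le k+1$.

Now let $\beta=0$. Since $0\le N\le V$ and $N\ne V$, the spectral radius of $N$ is less than one. Equation (5) gives

$$w=(r+z)(e^zI-N)^{-1}Bd^Tw+O(z^{p+1}).$$

Multiply by $d^T$, and put $g_t=r\,d^TN^{t-1}B\ge0$. Then $\sum_{t\ge1}g_te^{-tz}=r/(r+z)+O(z^{p+1})$, that is,

$$\sum_{t\ge1}g_tv(t)=\int_0^\infty v(t)\,re^{-rt}\,dt\qquad(v\in\mathcal P_p).$$

Let $t_1<\dots<t_n$ be the Gauss nodes for this integral, with $n=\lceil p/2\rceil$. The choice $v=(t-1)\prod_{i\ge2}(t-t_i)^2$ shows that $t_1\ge1$. But $rt_1$ is the smallest zero of the Laguerre polynomial $L_n$, which is at most $3/(2n+1)$ [16, (6.31.12)]. ∎

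The same quadrature argument shows why multistep methods are long. An explicit SSP $k$-step method of order $p\ge2$ satisfies

$$v(0)=\sum_{j=1}^k\big(\alpha_jv(j)-\beta_jv'(j)\big)\qquad(v\in\mathcal P_p)$$

with $\alpha_j,\beta_j\ge0$. Let $t_i$ be the $n=\lfloor p/2\rfloor$ Gauss–Legendre nodes on $[0,k]$. Taking $v(t)=\int_t^k(\tau-1)\prod_{i\ge2}(\tau-t_i)^2d\tau$ gives $t_1\ge1$. Since $t_1<k\pi^2/(2n+1)^2$ [16, Theorem 6.21.2], we obtain

$$k>p^2/\pi^2. \tag{6}$$

**3.2. Chains of running averages.** Choose $r>0$, *rates* $\mu_1,\dots,\mu_k\in(0,1]$, and weights $\gamma_0,\dots,\gamma_k\ge0$ with sum one and $\gamma_0<1$. Consider the one-stage method

$$y=\sum_{j=0}^k\gamma_jw_j,\qquad w_0=y+\frac{\Delta t}{r}F(y),\qquad w_j^{\rm new}=(1-\mu_j)w_j+\mu_jw_{j-1}\quad(1\le j\le k). \tag{7}$$

Only $w_1,\dots,w_k$ are passed to the next step. The method has the form (4), so $c\ge r$. It is explicit when $\gamma_0=0$. Define

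$$\psi_0=1,\qquad\psi_j(x)=\prod_{i=1}^j\frac{\mu_i}{x+\mu_i},\qquad H(x)=\frac r{r+\log(1+x)} .$$

**Lemma 2.** *Method (7) has order $p$, and its stage satisfies $y=u(t)+O(\Delta t^{p+1})$, if*

$$\sum_{j=0}^k\gamma_j\psi_j(x)=H(x)+O(x^{p+1})\qquad(x\to0). \tag{8}$$

*Proof.* Put $f_j(z)=(1+z/r)\psi_j(e^z-1)$. Then

$$e^zf_j=(1-\mu_j)f_j+\mu_jf_{j-1},\qquad \sum_j\gamma_jf_j=1+O(z^{p+1}).$$

Truncate $f_j$ at degree $p$, replace $z$ by $\Delta t\,d/dt$, and apply the result to $u$. This defines $\varphi_j(u(t))$. With these values and $y=u(t)$, all the equations (7) hold up to $O(\Delta t^{p+1})$. The claim follows because $F$ is locally Lipschitz. ∎

Each $\psi_j(e^z-1)$ is the Laplace transform of a probability distribution on the integers. Its first $p$ moments can be matched on finitely many points of its support. Thus the starting values can also be taken as convex combinations of Euler steps from the solution at finitely many earlier grid points.

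For fixed rates, finding a method is a linear programming feasibility problem.

**LP 1.** Given $r$ and $\mu_1,\dots,\mu_k$, find $\gamma_j\ge0$ satisfying (8), with $\gamma_0=0$ for an explicit method.

If every rate equals one, the explicit problem is a special case of LP 2 of [10]. Unequal rates allow far fewer values.

**Theorem 2.**

(i) *For every $k\ge1$ there are methods (7) with $k$ values and $c\ge1/(80k^2)$, one explicit of order $k$ and one implicit of order $k+1$.*

(ii) *There is an absolute constant $\kappa>0$ with the following property. For all integers $p\ge1$ and $0\le m\le p$, some explicit method (7) with at most $p+m$ values has order $p$ and $c\ge\kappa(m+1)/p^2$.*

**3.3. A criterion for feasibility.** Suppose that

$$0<\nu\le\tfrac1{32},\qquad r=-\log(1-\nu),\qquad \tfrac14\ge\mu_1\ge\dots\ge\mu_{k-1}\ge8\nu,\qquad|\mu_k-\nu|\le\tfrac{\nu}{10}. \tag{9}$$

Choose a set $\mathcal I$ of $p$ indices that contains $k$. We call these indices and their rates *main*, and the others *auxiliary*. Let $\Gamma_j$ be the circle $|x+\mu_j|=\mu_j$, and put

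$$E(x)=\prod_{i\in\mathcal I}\frac x{x+\mu_i},\qquad \Lambda_j=\prod_{i<j}\Big(1-\frac\nu{\mu_i}\Big)^{-1},\qquad\Phi_j=\Lambda_j\max_{x\in\Gamma_j}\Big|\frac{E(x)}{\psi_{j-1}(x)}\Big| .$$

The main rates will supply the order. The auxiliary rates serve only to keep the weights nonnegative.

**Lemma 3.** *Suppose that $\mu_j\Phi_j\le2/5$ for $1\le j\le k$ and for every $\mu_k$ allowed by (9). Then $\mu_k$ and the weights can be chosen so that (7) is explicit of order $p$. They can also be chosen so that it is implicit of order $p+1$.*

*Proof.* In the plane cut along $(-\infty,-1]$, the only singularity of $H$ is a simple pole at $-\nu$ with residue $r(1-\nu)$. Also, $H$ tends to zero at $-1$ and at infinity. Cauchy's formula therefore gives

$$H(x)=\int\frac{d\Omega(\tau)}{x+\tau}.$$

The positive measure $\Omega$ has mass $r(1-\nu)$ at $\nu$ and density $r/\big((r+\log(\tau-1))^2+\pi^2\big)$ on $(1,\infty)$. Since $H(0)=1$,

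$$\eta:=\int_1^\infty\frac{d\Omega(\tau)}\tau=1-\frac r{e^r-1}\le\frac r2 .$$

Define

$$\Pi(\tau)=\prod_{i\in\mathcal I}\Big(1-\frac{\mu_i}\tau\Big),\qquad W(x)=\int\frac{\Pi(\tau)}{x+\tau}\,d\Omega(\tau).$$

Let $\varepsilon=0$ in the explicit case and $\varepsilon=1$ in the implicit case. We choose $\mu_k$ so that $W^{(\varepsilon)}(0)=0$, which means

$$(1-\eta)\Pi(\nu)=-\int_1^\infty\Pi(\tau)\Big(\frac\nu\tau\Big)^{\varepsilon}\frac{d\Omega(\tau)}\tau. \tag{10}$$

The right side lies in $[-\eta\nu^\varepsilon,0]$. At the two ends of the interval allowed for $\mu_k$, the left side has opposite signs and modulus at least $(1-\eta)/10>\eta$. Hence (10) has a solution. For this solution,

$$\gamma_0:=W(0)=\int_1^\infty\Pi(\tau)\Big(1-\Big(\frac\nu\tau\Big)^{\varepsilon}\Big)\frac{d\Omega(\tau)}\tau\in[0,\varepsilon\eta].$$

Now set

$$G(x)=H(x)-E(x)\big(W(x)-\gamma_0\big)=\gamma_0E(x)+\int\frac{1-\Pi(\tau)E(x)}{x+\tau}\,d\Omega(\tau). \tag{11}$$

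The first expression shows that $G=H+O(x^{p+1+\varepsilon})$. In the second, the factor $x+\tau$ cancels, so the integrand is a polynomial of degree less than $p$ divided by $\prod_{i\in\mathcal I}(x+\mu_i)$. Therefore $G=\gamma_0+\sum_{j\ge1}\gamma_j\psi_j$ for some real $\gamma_j$. The weights sum to $G(0)=1$, and it remains to show that they are nonnegative.

The circle $\Gamma_j$ encloses $-\mu_j,\dots,-\mu_k$ and $-\nu$, and avoids the cut. The quotient $\psi_i/\psi_{j-1}$ is a polynomial for $i<j$. For $i>j$ it is $O(x^{-2})$ at infinity, with all its poles inside $\Gamma_j$. Hence

$$\mu_j\gamma_j=\frac1{2\pi\mathrm i}\oint_{\Gamma_j}\frac G{\psi_{j-1}}\,dx=\frac{r(1-\nu)}{\Lambda_j}-\frac1{2\pi\mathrm i}\oint_{\Gamma_j}\frac{E\,(W-\gamma_0)}{\psi_{j-1}}\,dx .$$

On $\Gamma_j$ we have $|x+\tau|\ge\tau/2$, both for $\tau=\nu$ and for $\tau\ge1$. Together with (10), this gives

$$|W-\gamma_0|\le2\eta\nu^\varepsilon+2\eta+\varepsilon\eta\le4\eta\le2r.$$

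Consequently $\mu_j\gamma_j\ge r\Lambda_j^{-1}(1-\nu-2\mu_j\Phi_j)>0$. Lemma 2 completes the proof. ∎

**3.4. Choice of the rates.** Fix $j$, write $M=\mu_j$, and let $x\in\Gamma_j$. Then $|x|\le2M$ and

$$|x+\mu|^2=\mu^2+(1-\mu/M)|x|^2 . \tag{12}$$

The quantity $|E/\psi_{j-1}|$ has one factor for each index $i$. These factors satisfy the following bounds.

(a) A main index $i\ge j$ contributes $|x|/|x+\mu_i|$. By (12), this is at most $(1-\mu_i/(2M))^{-1}\le2^{\mu_i/M}$.

(b) A main index $i<j$ contributes $|x|/\mu_i\le2M/\mu_i\le2^{\mu_i/M}$.

(c) In both cases the factor is at most $1/2$ if $\mu_i\ge3|x|$.

(d) An auxiliary index contributes $1$ if $i\ge j$, and $|1+x/\mu_i|\le1$ if $i<j$. If $2M\le\mu_i\le4M$, then by (12) its factor is at most
$$\Big(1-\frac{3|x|^2}{16M^2}\Big)^{1/2}\le2^{-|x|^2/(8M^2)}.$$

*Proof of Theorem 2.* For an integer $1\le n\le p$ and $0<\theta\le1/4$, put

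$$\sigma_i=\frac\theta n\min\Big\{\Big(\frac ni\Big)^{2/3},\Big(\frac ni\Big)^2\Big\},\qquad\nu=\frac{\sigma_p}8=\frac{\theta n}{8p^2}.$$

Comparison with an integral gives $\sum_{i\ge1}\sigma_i\le4\theta$. The main rates are $\sigma_1,\dots,\sigma_{p-1}$ and $\mu_k$, where $\mu_k<\sigma_p$. We will add at most $p$ auxiliary rates in $[\sigma_p,\theta]$. Arranged in decreasing order, the rates satisfy (9). Once the hypothesis of Lemma 3 is verified, we have $c\ge r>\nu$.

*The last rate.* On $\Gamma_k$ we have $|x|\le2.2\nu$. Each main index $i<k$ contributes $|x|/(\mu_i-\nu)\le1/3$ to $\Phi_k$. Each auxiliary index contributes at most $8/7$, and the index $k$ at most $2$. So $\Phi_k<3$ and $\mu_k\Phi_k<2/5$.

*A main rate $M=\sigma_J$ with $n\le J<p$.* We have

$$\sum_{i\ge J}\frac{\sigma_i}{\sigma_J}\le J+1,\qquad \prod_{i<J}\frac{\sigma_J}{\sigma_i}=\Big(\frac{J!}{J^J}\Big)^2\Big(\frac{n^n}{n!}\Big)^{4/3}.$$

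Use (a), (b), the bound $J!\le e\sqrt J(J/e)^J$, and $32/(7e^2)<e^{-0.45}$. Including their share of $\Lambda_j$, the main indices contribute to $\Phi_j$ at most

$$4^J\Big(\frac87\Big)^{J-1}\Big(\frac{J!}{J^J}\Big)^2\Big(\frac{n^n}{n!}\Big)^{4/3}\le4Je^{-0.45(J-1)}\Big(\frac{n^n}{n!}\Big)^{4/3}. \tag{13}$$

*Part (i).* Take $p=k$, $n=1$, $\theta=1/10$, and no auxiliary rates. Then $\sigma_J=\theta/J^2$, and (13) gives $\mu_j\Phi_j\le4\theta=2/5$. Lemma 3 applies with $\nu=1/(80k^2)$.

*Part (ii).* Let $\theta=2^{-12}$ and $C=96^{4/3}6^{2/3}$. For each integer $l\ge0$ with $2^l\le16n$, include the auxiliary rate $\theta2^{-l}$ with multiplicity

$$A_l=\big\lceil360\,C^2n^{2/3}2^{(l+2)/3}\big\rceil .$$

Summing a geometric series gives $\sum_lA_l\le Kn$ for an absolute constant $K\ge100$.

If $m<K$, part (i) suffices. Otherwise take $n=\lfloor m/K\rfloor$. There are then at most $m$ auxiliary rates. Since $n\le p/100$, they lie in $[\sigma_{4n},\theta]\subset[\sigma_p,\theta]$. We show that $\Phi_j\le2^{10}$ for $j<k$.

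Suppose first that $M<\sigma_{4n}=\theta/(16n)$. Then $M=\sigma_J$ with $J>4n$, and $(n^n/n!)^{4/3}\le e^{J/3}$. Each auxiliary rate has $\nu/\mu_i\le2n^2/p^2$, so together they contribute at most $e^{4n^2/p}\le e^{J/100}$ to $\Lambda_j$. By (13) and (d),

$$\Phi_j\le7Je^{-J/10}<26.$$

Suppose next that $M\ge\theta/(16n)$, and put $a=\theta/M\le16n$. Since $k\le2p$, we have $\Lambda_j\le4^{k\nu/M}\le2^a$. By (a)–(d),

$$\log_2\Big(\Lambda_j\Big|\frac{E(x)}{\psi_{j-1}(x)}\Big|\Big)\le5a-\#\{i<p:\sigma_i\ge3|x|\}-\frac{A|x|^2}{8M^2}, \tag{14}$$

where $A$ is the number of auxiliary rates in $[2M,4M]$. If $a<2$, the right side is at most $10$.

If $a\ge2$, let $i_0=\lceil5a\rceil$. Then $i_0\le6a\le96n<p$, and so

$$\sigma_{i_0}\ge96^{-4/3}\,\frac\theta n\Big(\frac n{6a}\Big)^{2/3}=\frac MC\Big(\frac an\Big)^{1/3}.$$

When $3|x|\le\sigma_{i_0}$, the set in (14) has at least $5a$ elements. When $3|x|>\sigma_{i_0}$, choose $l\ge0$ with $a/4\le2^l\le a/2$. Then $\theta2^{-l}\in[2M,4M]$, so $A\ge A_l\ge360C^2n^{2/3}a^{1/3}$ and

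$$\frac{A|x|^2}{8M^2}\ge\frac A{72C^2}\Big(\frac an\Big)^{2/3}\ge5a .$$

In either case the right side of (14) is nonpositive.

Thus $\mu_j\Phi_j\le2^{10}\theta<2/5$ for $j<k$. Lemma 3 gives $c>\theta\lfloor m/K\rfloor/(8p^2)$, which proves (ii). ∎

**3.5. Examples.** The constants above are crude, and other rates give much better methods at low order. The explicit method (7) with

$$r=\tfrac25,\qquad\mu=(1,\ 0.5,\ 0.384),\qquad(\gamma_1,\gamma_2,\gamma_3)=(0.634,\ 0.071088,\ 0.294912)$$

has three values and order three. The decimals are exact. The explicit method with

$$r=\tfrac13,\qquad\mu=\big(1,\tfrac12,\tfrac13,\tfrac16\big),\qquad(\gamma_1,\dots,\gamma_4)=\tfrac1{216}(120,\ 18,\ 77,\ 1)$$

has four values and order four. To check these claims, multiply (8) by $1+x$. In the two cases, both sides begin with

$$1-\tfrac32x+5x^2-\tfrac{365}{24}x^3\qquad\text{and}\qquad1-2x+\tfrac{15}2x^2-\tfrac{53}2x^3+\tfrac{187}2x^4,$$

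respectively. By Table 3 of [10], explicit linear multistep methods need five steps to reach $c=2/5$ at order three, and eight steps to reach $c=1/3$ at order four.

## 4. Multistage methods

**4.1. The order barrier for explicit methods.** The barriers in [11, 12] rest on the fact that positive weights force high stage order. With an arbitrary starting procedure, the order conditions contain additional terms. We remove these by using a test problem whose solution is the orbit of a group of affine symmetries.

**Theorem 3.** *An explicit SSP method with $k$ values has order at most $4k$, whatever its number of stages and its starting procedure.*

*Proof.* Suppose that $p\ge2q+1$, where $q=2k$. Apply Lemma 1, which leaves at most $k$ values, and put $b^T=\pi^TB>0$.

Identify $\xi\in\mathbb R^q$ with the functional on $\mathcal P_q$ given by $\xi(1)=1$ and $\xi(t^i)=\xi_i$. Its central moments $m_i(\xi)=\xi((t-\xi_1)^i)$, $1\le i\le q$, all vanish exactly when $\xi=\delta_{\xi_1}$. Consider the system

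$$\xi_i'=i\,\xi_1^{\,i-1},\qquad\chi_i'=m_i(\xi)^2\qquad(1\le i\le q). \tag{15}$$

Its solution through the origin is $u(t)=(\delta_t,0)$.

Both B-series and the method (3) commute with affine changes of variables. We use this twice.

First, the scaling $\xi_i\mapsto h^i\xi_i$, $\chi_i\mapsto h^{2i+1}\chi_i$ turns a computation from the origin with $\Delta t=1$ into one with $\Delta t=h$. Each component of the local error is therefore a constant times a power of $h$ with exponent at most $p$. So the local error is zero, and we may take $\Delta t=1$.

Second, let $\mathcal T$ fix $\chi$ and replace $\xi$ by the functional $v\mapsto\xi(v(\cdot+1))$. This affine map leaves (15) invariant and takes $u(t)$ to $u(t+1)$. Hence the outputs of the first step are $\varphi_l(u(1))=\mathcal T\varphi_l(u(0))$, and every later step is the image of the preceding one under $\mathcal T$.

In particular, the inputs and outputs have the same $\chi$ components. Multiplying the output equations by $\pi^T$ gives

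$$\sum_jb_j\,m_i(\xi^{(j)})^2=0\qquad(1\le i\le q),$$

where $\xi^{(j)}$ is the $\xi$ part of stage $j$. Thus the $\xi$ part of each stage is some $\delta_x$, and the $\xi$ part of $F$ at that stage is $\delta'_x$. The abscissas $x$ increase by one with each step.

List the stages of successive steps in the order of computation, and let $x_1,\dots,x_{k+1}$ be the first $k+1$ distinct abscissas. Since the method is explicit, the $2k+1$ functionals

$$\delta_{x_1},\dots,\delta_{x_{k+1}},\ \delta'_{x_1},\dots,\delta'_{x_k}$$

lie in the span of the initial values and $\delta'_{x_1},\dots,\delta'_{x_k}$. That span has dimension at most $2k$. By Hermite interpolation, however, these functionals are independent on $\mathcal P_{2k}$. This is a contradiction. ∎

For $k=1$ this recovers the effective order barrier of [6].

**4.2. Explicit methods attaining the barrier.** The next construction stores solution values at unequally spaced times. It satisfies the nonlinear order conditions by a convexity argument.

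**Theorem 4.** *For every $k\ge1$ there is an explicit SSP method with $k$ values and order $4k$.*

*Proof.* Put $q=2k-1$ and $p=2q+2$. Let $x_0=0>x_1>\dots>x_{k-1}$ be the Gauss–Radau nodes for the weight $|x|e^x$ on $(-\infty,0]$, and let $\lambda_j>0$ be the quadrature weights. The inputs are $u(x_jh)$, where $h$ will be a fixed fraction of $\Delta t$.

*Step 1: bookkeeping of errors.* Let $\mathcal E$ be the finite-dimensional real vector space with basis the words $(l_1,\dots,l_n;i)$, where $n\ge0$, $l_1,\dots,l_n\ge0$, $i>q$, and the weight $i+n+l_1+\dots+l_n$ is at most $p$. Fix a norm on $\mathcal E$.

Let $U_i$ and $J_l$ be the Taylor coefficients at $t=0$ of $u(t)$ and $F'(u(t))$. Define a linear map $\langle\cdot\rangle$ by sending each word to $h^{\text{weight}}J_{l_1}\cdots J_{l_n}U_i$. Define $L(x):\mathcal E\to\mathcal E$ by

$$L(x)(l_1,\dots,l_n;i)=\sum_{l\ge0}x^l\,(l,l_1,\dots,l_n;i),$$

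omitting words of weight greater than $p$. If

$$Y=u(xh)+\langle e\rangle+O(h^{p+1}), \tag{16}$$

then $hF(Y)=hu'(xh)+\langle L(x)e\rangle+O(h^{p+1})$. Indeed, the terms nonlinear in $\langle e\rangle$ are $O(h^{2q+3})$.

Consider finite schemes made of convex combinations and of Euler steps whose lengths are fixed nonnegative multiples of $h$. Let $\mathcal R_x$ be the set of $e$ for which one such scheme, applied to the inputs, gives (16) for every smooth problem. This set is convex.

By a *positive formula* we mean a functional $\ell=\sum_ja_j(\delta_{z_j}+\theta_j\delta'_{z_j})$ with $a_j,\theta_j\ge0$. Suppose that $\ell=\delta_x$ on $\mathcal P_q$ and that $e_j\in\mathcal R_{z_j}$. Then $\sum_ja_j=1$, and forming $\sum_ja_j(Y_j+\theta_jhF(Y_j))$ shows that

$$\sum_{i=q+1}^p\big(\ell(t^i)-x^i\big)\,(\,;i)+\sum_ja_j\big(I+\theta_jL(z_j)\big)e_j\in\mathcal R_x. \tag{17}$$

By continuity, the same rule holds for the closures $\overline{\mathcal R}_x$. We will show that $0\in\mathcal R_x$ for all $x>0$.

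*Step 2: small abscissas.* Let $v\in\mathcal P_q$ have $v(0)=v'(0)=0$. Then $\int_{-\infty}^0e^x(v+v')\,dx=0$. Applying the Radau rule to $(v+v')/x\in\mathcal P_{2k-2}$ gives

$$v''(0)=\sum_{j\ge1}\frac{\lambda_j}{\lambda_0|x_j|}\big(v(x_j)+v'(x_j)\big). \tag{18}$$

On $\mathcal P_q$ we have the Hermite interpolation formula

$$\delta_x=\sum_{j=0}^{k-1}\big(\alpha_j(x)\delta_{x_j}+\beta_j(x)\delta'_{x_j}\big).$$

Here $\alpha_0=1+O(x^2)$ and $\beta_0=x+O(x^2)$. The other basis polynomials have double zeros at $0$, and by (18) their second derivatives there are positive. For small $x>0$ this is therefore a positive formula. It tends to $\delta_0$ on $\mathcal P_p$, so (17) gives $\operatorname{dist}(0,\mathcal R_x)\to0$ as $x\to0^+$.

*Step 3: $0\in\overline{\mathcal R}_x$ for every $x>0$.* Let $\mathcal C_x\subset\mathcal P_p^*$ be the cone of positive formulas with nodes in $(0,x)$. Then

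$$\delta_x\text{ is an interior point of }\mathcal C_x. \tag{19}$$

Otherwise, a separating hyperplane would give a nonzero $v\in\mathcal P_p$ with $v\ge0$ and $v'\ge0$ on $(0,x)$, and with $v(x)\le0$. No such polynomial exists.

Write $\delta_1=\sum_ja_j(\delta_{z_j}+\theta_j\delta'_{z_j})$ on $\mathcal P_p$, with $0<z_j\le\varrho<1$. By scaling, $\delta_x=\sum_ja_j(\delta_{xz_j}+x\theta_j\delta'_{xz_j})$ on $\mathcal P_p$. Put

$$g(x)=\sup_{0<z\le x}\operatorname{dist}(0,\mathcal R_z)\in[0,\infty].$$

On any bounded interval, (17) gives $g(x)\le(1+K'x)g(\varrho x)$ for some constant $K'$. Iterating,

$$g(x)\le e^{K'x/(1-\varrho)}g(\varrho^nx)\qquad(n\ge1).$$

The right side tends to zero by Step 2.

*Step 4: errors can be produced in every direction.* Let $\mathcal W_x$ be the set of $e$ such that $\pm\eta e\in\overline{\mathcal R}_x$ for some $\eta>0$. By convexity this is a subspace. We show, by induction on $n$, that it contains every word $(l_1,\dots,l_n;i)$, for every $x>0$.

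By (19), $\delta_x$ remains in $\mathcal C_x$ after adding any small functional that vanishes on $\mathcal P_q$. Rule (17), with all $e_j=0$, then settles the case $n=0$.

Now let $e$ be a word belonging to $\mathcal W_z$ for all $z>0$. Fix $z>0$ and $\theta\in\{0,1\}$. By (19), $\delta_x-a(\delta_z+\theta\delta'_z)\in\mathcal C_x$ for small $a>0$. This gives a positive formula for $\delta_x$, exact on $\mathcal P_p$, that contains the term $a(\delta_z+\theta\delta_z')$. In (17), assign the error $\pm\eta e$ to that term and zero to the others. We obtain $(I+\theta L(z))e\in\mathcal W_x$.

Hence $L(z)e\in\mathcal W_x$ for all $z>0$. The coefficients of this polynomial in $z$ also belong to $\mathcal W_x$, which completes the induction.

*Step 5: the method.* Step 4 shows that $0$ is interior to $\overline{\mathcal R}_x$. In finite dimensions, a convex set and its closure have the same interior. Thus $0\in\mathcal R_x$.

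Choose $X>|x_{k-1}|$ and put $\Delta t=Xh$. For each $j$, some finite scheme produces $u(x_jh+\Delta t)+O(\Delta t^{p+1})$ from the inputs. Together these schemes form an explicit method with $k$ values and order $p=4k$. It uses finitely many Euler steps, so it can be written in the form (4) for small $r>0$. ∎

**4.3. Implicit methods.** The barrier of six for the classical order of implicit SSP Runge–Kutta methods [12] does not extend to effective order.

**Theorem 5.** *For every $p$ there is an implicit SSP Runge–Kutta method of effective order $p$, that is, an SSP method with one value and order $p$.*

*Proof.* For $\epsilon>0$, consider the following functionals on $\mathcal P_{p-1}$:

$$\ell_x(v)=\int_0^xv+\epsilon\int_0^1v\quad(0\le x\le1),\qquad\ell_*(v)=(1+\epsilon)\int_0^1v-\epsilon\int_1^2v .$$

Fix $\epsilon$ so small that $\ell_*$ is positive on every nonzero $v\in\mathcal P_{p-1}$ that is nonnegative on $[0,1]$. Each $\ell_x$ has this property too. These functionals therefore form a compact subset of the interior of the cone generated by $\{\delta_x:0\le x\le1\}$.

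Every interior point of this cone is interior to a subcone generated by finitely many $\delta_x$. By compactness, one finite set $x_1,\dots,x_s\in[0,1]$ serves for all our functionals. Thus

$$\ell_{x_i}=\sum_ja_{ij}\delta_{x_j},\qquad\ell_*=\sum_jb_j\delta_{x_j},\qquad a_{ij}>0,\quad b_j>0 .$$

Since these coefficients are strictly positive, every small $r>0$ is admissible for the Runge–Kutta method $(a_{ij},b_j)$.

Put $w(t)=u(t)-\epsilon\big(u(t+\Delta t)-u(t)\big)$. Apply the quadrature formulas to $x\mapsto\Delta t\,u'(t+x\Delta t)$. Up to $O(\Delta t^{p+1})$, this gives

$$u(t+x_i\Delta t)=w(t)+\Delta t\sum_ja_{ij}F\big(u(t+x_j\Delta t)\big),$$

$$w(t+\Delta t)=w(t)+\Delta t\sum_jb_jF\big(u(t+x_j\Delta t)\big).$$

The method therefore has order $p$, with the Taylor polynomial of $w$ as starting procedure. Its stages approximate the solution itself to the same order. ∎

## 5. Conclusion

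The quadratic number of steps (6) required by explicit SSP multistep methods is a consequence of their form. Monotonicity itself requires much less memory. An explicit SSP general linear method of order $p$ needs exactly $p$ values if it has one stage, and exactly $\lceil p/4\rceil$ values if the number of stages is free. With one stage and at most $2p$ values, the optimal size $1/p$ of the SSP coefficient is reached up to a constant factor.

We have not determined the largest SSP coefficient of an explicit one-stage method with exactly $p$ values, and we have not studied error constants. Theorems 4 and 5 are existence results and give no estimate of the number of stages. For practical use, the natural next step is to combine LP 1 with a search over the rates, as the examples of Section 3.5 suggest.
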